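# On The Transfer Exponent of Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When actions are continuous, logged data never contain the action that a given deterministic policy would take, so its concentrability coefficient is infinite. We show that finite pseudo-dimension alone restores coverage for almost every such policy. Let contexts have dimension $p$, let actions have dimension $m$, and take any reward class of pseudo-dimension $d$. Then almost every polynomial perturbation, of suitable degree, of any deterministic policy has policy transfer exponent $O(md^{1/p})$. A lower bound valid for every smooth policy matches our explicit bound up to a factor that tends to one as $p$ grows. For scalar actions, the parametric rate survives until $d$ reaches $4^p$, up to factors polynomial in $p$. We also obtain the parametric rate against the optimal policy under generic action costs, and we determine the exponent of every policy for ReLU networks.

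## 1 Introduction

Many decisions are real numbers, such as a dose, a price or a torque. Experiments with them are costly, so one would like to learn from logged data. The rule that is eventually deployed is usually deterministic.

Distribution shift is extreme in this setting. Even a uniformly random behavior policy agrees with a given deterministic policy with probability zero. The standard remedy is to smooth the target policy (Kallus & Zhou, 2018; Krishnamurthy et al., 2020). This either changes the benchmark, or requires smooth rewards and gives a nonparametric rate.

Nguyen-Tang & Arora (2024) describe offline learning by two quantities. One is the pseudo-dimension $d$ of the reward class. The other is a *policy transfer exponent* $\rho$, which governs the rate $n^{-1/(2\rho)}$. Their example of halfspaces and spheres shows that $\rho$ can be finite without overlap, but it relies on symmetry. In their bounds, $d$ and $\rho$ are unrelated parameters. We ask whether they are related:

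*Does a small pseudo-dimension, by itself, bound the transfer exponent of a deterministic policy that the data never play?*

It cannot do so for every policy, since the class may contain the indicator of that policy's graph. We show that it does so for almost every policy. Our contributions are the following.

- We bound the exponent of almost every polynomial perturbation of any deterministic policy by an explicit function of $(d,p,m)$. The reward class need not be smooth, or even continuous.
- We construct classes for which every smooth policy has nearly this exponent, and we prove the corresponding statistical lower bound.
- For smooth classes with a known polynomial action cost, we locate a transition in the minimax rate against the *optimal* policy. It can be as slow as $n^{-2/(m+4)}$ when the class has more degrees of freedom than the cost. With high-dimensional contexts, it is $n^{-1/2}$ for most costs when the cost has more.
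- For ReLU networks, we express the exponent of every policy through the curvature of its graph.

Sections 2 and 3 give the setup and discuss earlier work. Sections 4 and 5 contain the lower and upper bounds. Section 6 treats optimal policies, and Section 7 treats ReLU networks. All proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Contextual bandits with continuous actions

Contexts lie in $\mathcal X=[0,1]^p$ and follow a law $\mathcal D$ with density at most $B$. Actions lie in $\mathcal A=[-3,3]^m$. Rewards lie in $[0,1]$ and have mean $f^*(x,a)$. For a policy $\pi$, let $\nu_\pi$ be the law of $(x,a)$ and $\mathbb E_\pi$ its expectation. The value of $\pi$ is $V^\pi=\mathbb E_\pi f^*$.

### 2.2 Offline data

The learner sees $n\ge2$ independent triples $(x_i,a_i,r_i)$ from a behavior policy $\mu$. We assume that $\mu$ has a density $\mu(a|x)\ge1/\kappa$ on $\mathcal A$. In the *uniform design*, both $\mathcal D$ and $\mu$ are uniform.

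### 2.3 Function approximation

The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$ containing $f^*$. Its pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the VC dimension of the sets $\{(x,a,t):f(x,a)>t\}$. Since there are infinitely many actions, we measure it jointly in $(x,a)$ rather than action by action.

The *error class* $\mathcal G$ is one of the following two classes.

- The class $f^*-\mathcal F$ has the same pseudo-dimension as $\mathcal F$.
- The class $\mathcal F-\mathcal F$ gives statements that are uniform in $f^*$. For neural networks, it consists of networks of about twice the size.

Classes are assumed permissible in the usual sense, so that the suprema and unions below are measurable.

**Notation.** We write $\|g\|_\mu^2=\mathbb E_\mu g^2$, and $\lesssim$ hides absolute constants. The number of monomials of degree at most $k$ in $p$ variables is $M_k=\binom{p+k}{p}$. Throughout, $d\ge1$, and $\hat f\in\mathcal F$ minimizes the mean squared error on the data up to $1/n$.

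## 3 Coverage of Deterministic Policies

**Definition 3.1** (after Nguyen-Tang & Arora, 2024). The *transfer exponent* $\rho_\pi$ is the infimum of those $\rho>0$ for which some finite $C$ satisfies
$$|\mathbb E_\pi g|^{2\rho}\le C\|g\|_\mu^2\qquad\text{for all }g\in\mathcal G .$$

This adapts the transfer exponent of Hanneke & Kpotufe (2019). Our upper bounds control the modulus
$$\omega_\pi(\epsilon)=\sup\{\mathbb E_\pi|g|:\ g\in\mathcal G,\ \|g\|_\mu\le\epsilon\}.$$
The simplest decision involving $\pi$ is whether to deploy it or to keep $\mu$. Its minimax risk is
$$\mathfrak R_n(\pi)=\inf_{\hat\pi}\sup_{f^*\in\mathcal F}\mathbb E\big[\max\{V^\pi,V^\mu\}-V^{\hat\pi}\big].$$
Here the learner may output any policy. Suprema over $f^*$ always include all reward laws with that mean.

**Definition 3.2** (Polynomial perturbations). Fix a degree $k\ge1$ and any measurable $\pi_0:\mathcal X\to[-2,2]^m$. For $\theta=(\theta_\gamma)_{|\gamma|\le k}$ with $\theta_\gamma\in[-1,1]^m$, let
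$$q_\theta(x)=\frac1{M_k}\sum_{|\gamma|\le k}\theta_\gamma x^\gamma,\qquad \pi_\theta=\pi_0+q_\theta .$$
Both $\mathbb E_\theta$ and "almost every" refer to the uniform law of $\theta$.

Each $\pi_\theta$ is deterministic and as smooth as $\pi_0$. This is the notion of typicality used in the theory of prevalence (Hunt et al., 1992).

### 3.1 Relations with other approaches

**Compared with smoothing.** Kallus & Zhou (2018) evaluate deterministic policies with kernels, at rate $n^{-2/5}$ for scalar actions and twice differentiable rewards. Krishnamurthy et al. (2020) compete with smoothed policies, and Haußmann et al. (2026) analyze fitted Q-iteration under smoothed coverage. We keep the target deterministic.

**Compared with structured rewards.** Parametric rates are known when the reward is linear in known features of the action (Chernozhukov et al., 2019), or piecewise constant in a scalar action (Cai et al., 2021). Our main theorem assumes only finite pseudo-dimension. In exchange, it excludes a null set of policies.

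**Compared with generic embeddings.** The closest idea we know of comes from dynamical systems. A generic map of a finite-dimensional set into enough dimensions has a Hölder inverse (Hunt & Kaloshin, 1999). There, too, the perturbation must have more parameters than the set. Here it enters through possibly discontinuous functions, so a different argument is needed.

## 4 Lower Bounds

A smooth policy is locally close to a polynomial. A class can therefore hide reward in a thin tube around a piece of its graph.

**Theorem 4.1.** *Take the uniform design and $k\ge1$. There is a class $\mathcal F$ containing the constant $\frac12$, with $\mathrm{Pdim}(\mathcal F)\le68mM_{k-1}$, such that every deterministic $C^k$ policy $\pi$ satisfies*
$$\rho_\pi\ge\max\Big\{1,\ \frac12+\frac{mk}{2p}\Big\}\qquad\text{for }\mathcal G=\tfrac12-\mathcal F .$$
*Moreover, $\mathfrak R_n(\pi)\ge c_\pi n^{-p/(p+mk)}$ for some $c_\pi>0$ and all large $n$.*

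For fixed $p$ and $m$, pseudo-dimension $d$ can thus force an exponent of order $d^{1/p}$ on all smooth policies at once.

## 5 Upper Bounds

Our main result says that, for typical policies, no class does much more harm than these tubes.

**Theorem 5.1.** *Let $\mathrm{Pdim}(\mathcal G)\le d<M_k$, and put*
$$\lambda_k=\frac{1+mk/(p+1)}{1-d/M_k}.$$
*For every $\pi_0$ and almost every $\theta$,*
$$\rho_{\pi_\theta}\le\max\{1,\lambda_k/2\}.$$
*More precisely, let $\rho\ge1$ and $\rho>\lambda_k/2$. There is a constant $C$, depending only on $(p,m,k,d,B,\kappa,\rho)$, such that*
$$\mathbb E_\theta\,\omega_{\pi_\theta}(\epsilon)\le C\epsilon^{1/\rho}\qquad\text{for all }\epsilon>0.\tag{1}$$
*If $\mathcal G=\mathcal F-\mathcal F$, then also $\mathbb E_\theta\,\mathfrak R_n(\pi_\theta)\le C(d\log n/n)^{1/(2\rho)}$.*

**Remark 5.2** (Order of quantifiers). For a single error function, averaging over $\theta$ is just smoothing. In (1), the supremum over $\mathcal G$ is inside the expectation. The adversary sees the deterministic policy before choosing where to place the error.

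**Remark 5.3** (Tightness). For every $d\ge68m$, optimize $k$ in each of Theorems 4.1 and 5.1. The two exponents then differ by a factor of at most
$$(1+1/p)\big(68m(p+1)^2\big)^{m/p}.$$
This factor does not depend on $d$, and it tends to one as $p\to\infty$ with $m$ fixed.

**Example 5.4** (Fixed dimension). Since $M_k\ge(1+k/p)^p$, the degree $k=\lceil p((2d)^{1/p}-1)\rceil$ gives $M_k\ge2d$. Hence, for almost every $\theta$,
$$\rho_{\pi_\theta}\le1+m(2d)^{1/p}.$$

**Example 5.5** (High-dimensional contexts). Suppose that $m$ is fixed and $d\le p^c$, as for networks of polynomial size. For any fixed $k>c$, we have $\lambda_k\to1$ as $p\to\infty$. So (1) holds with $\rho=1$ for large $p$, and the rate is parametric.

**Example 5.6** (The threshold for scalar actions). Let $m=1$.

- If $d<\frac1{2p+2}\binom{2p}{p}$, then $\lambda_p<2$. So for $k=p$, (1) holds with $\rho=1$ for every class.
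- If $d\ge68\binom{2p}{p}$, then Theorem 4.1 with $k=p+1$ gives a class for which every smooth policy has $\rho_\pi\ge1+\frac1{2p}$.

The parametric rate is therefore lost at $d=4^{p+O(\log p)}$.

## 6 Competing with the Optimal Policy

The optimal policy depends on $f^*$, so we cannot perturb it directly. It does inherit genericity from the objective.

**Setup.** Suppose that deviating from a known guideline $q_\theta(x)$ is costly, so that the objective is the net reward
$$f^*(x,a)-\tfrac12\|a-q_\theta(x)\|_2^2 .$$
Let $\mathrm{SubOpt}_\theta(\hat\pi)$ be the loss in expected net reward relative to the optimal policy. Call $\mathcal F$ *$L$-smooth*, where $L\ge1$, if $f(x,\cdot)$ and $\nabla_af(x,\cdot)$ are $L$-Lipschitz for all $f$ and $x$. We use the $\ell_\infty$ norm for both actions and gradients. No regularity in $x$ is required.

### 6.1 Lower bounds

**Theorem 6.1.** *Take the uniform design.*

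*(a) There is a $1$-smooth class of pseudo-dimension $O(mM_k)$ such that, for every $\theta$ and $n$,*
$$\inf_{\hat\pi}\sup_{f^*\in\mathcal F}\mathbb E\,\mathrm{SubOpt}_\theta(\hat\pi)\ge c_m\,n^{-2/(m+4)},$$
*where $c_m>0$ depends only on $m$.*

*(b) For every $n$, there is a $2$-smooth class of two functions for which the same risk is $\gtrsim n^{-1/2}$ for every $\theta$.*

Part (a) is the rate obtained by smoothing, so that rate cannot be improved in the worst case.

### 6.2 Upper bounds

The rate improves once the guideline has more coefficients than the class can imitate. The learner is least squares followed by greedy action selection:
$$\hat\pi(x)\in\arg\max_a\ \big\{\hat f(x,a)-\tfrac12\|a-q_\theta(x)\|_2^2\big\}.$$
It needs to know neither $\mathcal D$ nor $\mu$.

**Theorem 6.2.** *Let $\mathcal F$ be $L$-smooth with $\mathrm{Pdim}(\mathcal F)\le d$. If $k\le p/(4m)$ and $M_k\ge md\log(2Ln)$, then*
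$$\mathbb E_\theta\sup_{f^*\in\mathcal F}\mathbb E\,\mathrm{SubOpt}_\theta(\hat\pi)\lesssim\sqrt{\frac{C_0\,d\log n}{n}},\qquad C_0=\kappa B^{2mk/p}(3LM_k^5)^m .$$

For the least $k$ meeting the second condition, $M_k\le(p+1)md\log(2Ln)$. For fixed $m$, the factor $C_0$ is then polynomial in $(p,d,L,B,\kappa,\log n)$. By Theorem 6.1(b), the exponent of $n$ is optimal. By Theorem 6.1(a), the condition on $M_k$ is needed, up to a factor $O(m^2\log(2Ln))$.

### 6.3 Related works

Kannan et al. (2018) show that greedy play succeeds in linear contextual bandits when contexts receive fresh noise in every round. In Theorem 6.2, the class is nonlinear and the data are not perturbed. The only added randomness is one polynomial, which is revealed before the true reward is chosen.

## 7 Transfer Exponents for ReLU Networks

Theorem 5.1 does not say whether a particular policy is covered. For ReLU networks, this has an exact answer. Let $\lambda(\pi)$ be the infimum of those $\lambda>0$ for which some finite $C$ satisfies
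$$\nu_\pi(P)^\lambda\le C\operatorname{vol}(P)\qquad\text{for all convex }P\subseteq\mathcal X\times\mathcal A .$$
This is Oberlin's curvature condition from harmonic analysis (Oberlin, 2000; Gressman, 2019).

**Theorem 7.1.** *Take the uniform design. Let $\mathcal F$ consist of all ReLU networks of one architecture, with unrestricted weights and output clipped to $[0,1]$. Suppose there are at least two hidden layers, the first having at least $2(p+m)$ units. For $\mathcal G=\mathcal F-\mathcal F$ and every policy $\pi$,*
$$\rho_\pi=\max\{1,\lambda(\pi)/2\}.$$
*In particular:*

- *every piecewise affine deterministic policy has $\rho_\pi=\infty$;*
- *if $m=1$ and $\pi$ is $C^2$ with positive definite Hessian on $\mathcal X$, then $\rho_\pi=3/2$ for $p=1$, and $\rho_\pi=1$ for $p\ge2$.*

So a deterministic ReLU actor is never covered for such a critic, whereas a paraboloid is. The constant in the upper bound depends on the number of linear pieces, which can be exponential in the depth.

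## 8 Discussion

Pseudo-dimension plays two roles in offline learning with continuous actions. It controls estimation error on the data. It also limits how closely that error can follow the graph of a typical deterministic policy.

Several gaps remain. First, for fixed $p$ we determine the exponent only up to the factor in Remark 5.3. Second, we have not optimized the constants in Theorem 6.2, and for a fixed degree it applies only while $\log(2Ln)\le M_k/(md)$. Third, the proofs use a bounded context density. It would be useful to replace $p$ by an intrinsic dimension.

## References

- Cai, Shi, Song & Lu (2021). Deep jump learning for off-policy evaluation in continuous treatment settings. *NeurIPS*.
- Chernozhukov, Demirer, Lewis & Syrgkanis (2019). Semi-parametric efficient policy learning with continuous actions. *NeurIPS*.
- Goldberg & Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
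- Gressman (2019). On the Oberlin affine curvature condition. *Duke Math. J.*
- Gressman (2022). Geometric averaging operators and nonconcentration inequalities. *Analysis & PDE*.
- Györfi, Kohler, Krzyżak & Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hanneke & Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.
- Haußmann, Çelikok & Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791.
- Hug (1996). Contributions to affine surface area. *Manuscripta Math.*
- Hunt & Kaloshin (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*.
- Hunt, Sauer & Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*.
- Kallus & Zhou (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
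- Kannan, Morgenstern, Roth, Waggoner & Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Komlós, Pach & Woeginger (1992). Almost tight bounds for ε-nets. *Discrete Comput. Geom.*
- Krishnamurthy, Langford, Slivkins & Zhang (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*.
- Nguyen-Tang & Arora (2024). On the statistical complexity of offline decision-making. *ICML*; arXiv:2501.06339.
- Oberlin (2000). Convolution with measures on hypersurfaces. *Math. Proc. Cambridge Philos. Soc.*
- van der Vaart & Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. A Uniform Inequality for Polynomial Graphs

Our main tool shows that a random polynomial graph spends little time in every small set of a simple family.

Write $M=M_k$ and $\bar\mu=\mathcal D\otimes\mathrm{Unif}([-1,1]^m)$. For $A\subseteq\mathcal X\times[-1,1]^m$, let
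$$\nu_\theta(A)=\mathcal D\{x:(x,q_\theta(x))\in A\}.$$
Fix $s\in(0,1)$ and put
$$b=\frac{mk}{s(p+1)},\qquad B_s=B\Big(\frac2{1-s}\Big)^p,\qquad\Lambda=6M^mB_s^b .$$

**Proposition A.1.** *Let $\mathcal C$ be a family of sets, each of $\bar\mu$-measure at most $v\in(0,1]$. Suppose that $\mathcal C$ has at most $\Gamma$ traces on any $N=\lceil M/v\rceil$ points. Then*
$$\mathbb E_\theta\sup_{A\in\mathcal C}\nu_\theta(A)^{1+b}\le\Lambda\,v\,\Gamma^{1/M}.$$

The idea is that $M$ independent points rarely lie in a common member of $\mathcal C$. Meanwhile, $M$ points on the graph behave like independent points, as long as their Vandermonde determinant is not too small. The next two lemmas make this precise.

The first is a double-sampling argument with a large ghost sample, as in Komlós et al. (1992).

**Lemma A.2.** *The set $U=\bigcup_{A\in\mathcal C}A^M$ satisfies $\bar\mu^M(U)\le2\Gamma(3v)^M$.*

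*Proof.* Draw $z_1,\dots,z_N$ independently from $\bar\mu$. Let $\mathcal E$ be the event that some $A\in\mathcal C$ contains $z_1,\dots,z_M$ and at most $3M$ of the $N$ points in total.

Suppose $z_1,\dots,z_M\in A$. The expected number of the other points in $A$ is at most $(N-M)v\le M$. Markov's inequality therefore gives $\Pr(\mathcal E)\ge\bar\mu^M(U)/2$.

Now condition on the points and permute them uniformly at random. A given trace of size $j\le3M$ contains the first $M$ points with probability
$$\binom jM\Big/\binom NM\le(j/N)^M\le(3v)^M .$$
A union bound over traces gives $\Pr(\mathcal E)\le\Gamma(3v)^M$. ∎

Let $\Delta(x_1,\dots,x_M)=\det(x_i^\gamma)_{i\le M,\,|\gamma|\le k}$. The second lemma is a nonconcentration inequality of the kind studied by Gressman (2019, 2022). We give an entropy proof, which loses slightly in the exponent but has explicit constants.

**Lemma A.3.** *Every measurable $E\subseteq\mathcal X$ satisfies*
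$$\int_{E^M}|\Delta|^m\,d\mathcal D^M\ge\big(\mathcal D(E)^{1+b}/B_s^b\big)^M .$$

*Proof.* Assume $\mathcal D(E)>0$, and let $c_s=\log\frac2{1-s}$.

*One variable.* Let $Z$ have density $\varphi$ on $[0,1]$, and let $z\in\mathbb C$. By Jensen's inequality,
$$\mathbb E\log\frac{|Z-z|^{-s}}{\varphi(Z)}\le\log\int_0^1|u-z|^{-s}\,du\le c_s .$$
Hence
$$\mathbb E\log|Z-z|\ge-\tfrac1s\big(\mathbb E\log\varphi(Z)+c_s\big).\tag{2}$$

*Several variables.* Let $(Z_1,\dots,Z_l)$ have a bounded density on $[0,1]^l$. Put $h_i=\mathbb E\log\varphi_i(Z_i|Z_{<i})$, where $\varphi_i$ is the conditional density. Each $h_i$ is nonnegative and finite.

Factor a nonzero polynomial $P$ in its last variable:
$$P=P_1(Z_{<l})\prod_{j=1}^{e_l}(Z_l-z_j),$$
where $P_1$ is the leading coefficient and the roots depend only on $Z_{<l}$. Apply (2) conditionally to each linear factor, and repeat with $P_1$. This gives
$$\mathbb E\log|P|\ge\log|c|-\frac1s\sum_ie_i(h_i+c_s),\tag{3}$$
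where $c\prod_iZ_i^{e_i}$ is the lexicographically leading term of $P$.

*The determinant.* Apply (3) to $\Delta$, with $X_1,\dots,X_M$ drawn independently from $\mathcal D(\cdot|E)$ and their coordinates listed point by point.

By independence, the quantity $h_j$ attached to coordinate $j$ is the same for all $M$ points. By the chain rule, $\sum_{j\le p}h_j\le\log(B/\mathcal D(E))$.

Every term of $\Delta$ has coefficient $\pm1$. Its total degree in the $j$th coordinates of the $M$ points is $\sum_{|\gamma|\le k}\gamma_j$. This equals $Mk/(p+1)$, by symmetry among $\gamma_1,\dots,\gamma_p$ and $k-|\gamma|$. Therefore
$$m\,\mathbb E\log|\Delta|\ge-Mb\log\big(B_s/\mathcal D(E)\big).$$
The integral in the lemma equals $\mathcal D(E)^M\,\mathbb E|\Delta|^m$, and Jensen's inequality finishes the proof. ∎

*Proof of Proposition A.1.* For $A\in\mathcal C$, apply Lemma A.3 to $E=\{x:(x,q_\theta(x))\in A\}$. Every tuple in $E^M$ lifts to a tuple in $U$, so
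$$\sup_{A\in\mathcal C}\Big(\frac{\nu_\theta(A)^{1+b}}{B_s^b}\Big)^M\le\int|\Delta|^m\,\mathbf 1\big\{(x_i,q_\theta(x_i))_{i\le M}\in U\big\}\,d\mathcal D^M .$$
Fix $x_1,\dots,x_M$ with $\Delta\neq0$. The linear map $\theta\mapsto(q_\theta(x_i))_{i\le M}$ sends $[-1,1]^{mM}$ into itself, and its determinant has absolute value $(|\Delta|/M^M)^m$. So the image of $\theta$ has density at most $(M^M/|\Delta|)^m$ relative to the uniform law.

The factor $|\Delta|^m$ cancels, and the expectation of the right side is at most $M^{mM}\bar\mu^M(U)$. Apply Lemma A.2, take $M$th roots, and use Jensen's inequality. ∎

## Appendix B. Proofs of Section 4

**Construction.** Let $\mathcal F$ consist of the functions $\frac12+\sigma\mathbf 1_A$ with $|\sigma|\le\frac14$, where
$$A=\{(x,a):\ \|x\|_2^2\le r^2,\ \|a-q(x)\|_2^2\le\delta^2\}$$
and $q$ is any polynomial map of degree at most $k-1$.

**Verification.** There are $W=mM_{k-1}+3$ parameters. Treat the monomials of $x$ as input variables. The condition $f(x,a)>t$ is then a Boolean combination of four polynomial inequalities of degree at most four. Fact F.2 gives
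$$\mathrm{Pdim}(\mathcal F)\le2W\log_2(128e)\le17W\le68mM_{k-1}.$$

**The exponent.** The class contains all constants near $\frac12$, which forces $\rho_\pi\ge1$.

Let $q$ be the Taylor polynomial of $\pi$ of degree $k-1$ at the origin. Then $\|\pi(x)-q(x)\|_2\le c\|x\|_2^k$ for some $c>0$. Take $r\le1$ and $\delta=cr^k$. The set $A$ contains the whole graph of $\pi$ over $\{\|x\|_2\le r\}$, so
$$\nu_\pi(A)=c_1r^p,\qquad\nu_\mu(A)\le c_2r^{p+mk},$$
with $c_1,c_2>0$ independent of $r$. Letting $r\to0$ in Definition 3.1 gives $2\rho_\pi p\ge p+mk$.

**Reduction to testing.** Choose $r$ so that $c_2r^{p+mk}=1/(2n)$. Use Bernoulli rewards with means $f^\pm=\frac12\pm\frac14\mathbf 1_A$.

Every output policy satisfies $0\le\nu_{\hat\pi}(A)\le\nu_\pi(A)$. Its loss is at least $\frac14(\nu_\pi(A)-\nu_{\hat\pi}(A))$ under $f^+$, and at least $\frac14(\nu_{\hat\pi}(A)-\nu_\mu(A))$ under $f^-$.

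With probability at least $\frac12$, no sample falls in $A$, and on this event the two data laws agree. The two risks therefore sum to at least $\frac18\nu_\pi(A)-\frac1{8n}$. For large $n$, this is of order $n^{-p/(p+mk)}$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 5.1

Choose $s$ so close to one that $\lambda:=(1+b)/(1-d/M)$ is less than $2\rho$.

**The modulus.** Fix $t\in(0,1)$ and a sign. Consider the sets
$$\{(x,y):\ \pm g(x,\pi_0(x)+y)>t\},\qquad g\in\mathcal G,\ \|g\|_\mu\le\epsilon .$$
This family has VC dimension at most $d$. By Markov's inequality, each member has $\bar\mu$-measure at most $v=\min\{1,\kappa\epsilon^2/t^2\}$. Since $d<M\le N\le2M/v$, Fact F.1 gives
$$\Gamma^{1/M}\le\Big(\frac{2eM}{dv}\Big)^{d/M}\le2e\,v^{-d/M}.$$
By Proposition A.1 and Jensen's inequality,
$$\mathbb E_\theta\sup_A\nu_\theta(A)\le(2e\Lambda)^{1/(1+b)}\,v^{1/\lambda}.$$

Now $\mathbb E_\pi|g|=\int_0^1\nu_\pi(|g|>t)\,dt$. Since $\rho\ge1$ and $2/\lambda>1/\rho$,
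$$\int_0^1\min\{1,(\epsilon/t)^{2/\lambda}\}\,dt\le\int_0^\infty\min\{1,(\epsilon/t)^{2/\lambda}\}\,t^{1/\rho-1}\,dt=C_{\lambda,\rho}\,\epsilon^{1/\rho}.\tag{4}$$
Applying (4) with $\sqrt\kappa\,\epsilon$ in place of $\epsilon$, and summing over the two signs, proves (1).

**The exponent.** Let $\rho'>\rho$. By (1), the sum $\sum_{j\ge0}2^{j/\rho'}\omega_{\pi_\theta}(2^{-j})$ has finite expectation, so it is finite almost surely.

Since the modulus is monotone, it follows that $\omega_{\pi_\theta}(\epsilon)\le C_\theta\,\epsilon^{1/\rho'}$ for all $\epsilon\in[0,1]$. Thus $\rho_{\pi_\theta}\le\rho'$. Let $\rho$ and $\rho'$ decrease to $\max\{1,\lambda_k/2\}$ along a sequence.

**The risk.** Here $\mathrm{Pdim}(\mathcal F)\le\mathrm{Pdim}(\mathcal F-\mathcal F)\le d$. For $\pi=\pi_\theta$, estimate $V^\pi$ by $\frac1n\sum_i\hat f(x_i,\pi(x_i))$ and $V^\mu$ by $\frac1n\sum_ir_i$. Output the policy with the larger estimate. The loss is at most the sum of the two estimation errors.

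The functions $x\mapsto f(x,\pi(x))$ have pseudo-dimension at most $d$. By Fact F.3, the expected loss is therefore at most $\omega_\pi(\epsilon_n)+O(\sqrt{d/n})$, uniformly in $f^*$. Apply (1) if $\epsilon_n\le1$. Otherwise the claim is trivial. ∎

### C.2 Proof of Remark 5.3

Let $k$ be the largest integer with $68mM_{k-1}\le d$, so that $d<68mM_k$. Let $k'$ be the least integer $k'\ge k$ with $M_{k'}\ge(p+1)d$. Since $M_{j+1}/M_j\le p+1$, we have $M_{k'}/M_k\le68m(p+1)^2$.

Moreover, $M_{j+1}/M_j=\prod_{i=1}^p\big(1+\frac1{j+i}\big)$, so
$$\frac{p+m(j+1)}{p+mj}\le\Big(1+\frac1{p+j}\Big)^m\le\Big(\frac{M_{j+1}}{M_j}\Big)^{m/p}.$$
Multiplying over $k\le j<k'$ gives
$$\lambda_{k'}\le\Big(1+\frac1p\Big)\Big(1+\frac{mk'}p\Big)\le\Big(1+\frac1p\Big)\big(68m(p+1)^2\big)^{m/p}\Big(1+\frac{mk}p\Big).\qquad∎$$

## Appendix D. Proofs of Section 6

Let $y\in[-1,1]^m$, and let $a$ maximize $f(x,a)-\frac12\|a-y\|_2^2$. Comparing with the action $y$ gives $\|a-y\|_2\le\sqrt2$. Thus $\|a\|_\infty<2.5$, the maximizer is interior, and
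$$y=a-\nabla_af(x,a).\tag{5}$$

### D.1 Proof of Theorem 6.1

In each part, we use Bernoulli rewards with means $f^\pm\in[\frac14,\frac34]$ satisfying $f^++f^-=1$. The net rewards $R^\pm$ then satisfy $R^++R^-\le1$.

Suppose that $\max_aR^++\max_aR^-\ge1+\eta$ at every context. Then the two suboptimalities of any policy are nonnegative and sum to at least $\eta$. If $n\|f^+-f^-\|_\mu^2$ is at most a small absolute constant, Pinsker's inequality puts the two data laws within total variation $\frac12$. The minimax risk is then at least $\eta/4$.

**(a)** Let $\phi(u)=u_1(1-\|u\|_2^2)_+^2$. Take the class of functions
$$\frac12+\sigma c\,w^2\,\phi\Big(\frac{a-q(x)}w\Big),\qquad|\sigma|\le1,\quad0<w\le1,\quad\deg q\le k .$$
For small $c=c(m)$, it is $1$-smooth with values in $[\frac14,\frac34]$. After clearing powers of $w$, Fact F.2 bounds its pseudo-dimension by $O(mM_k)$.

Choose $q=q_\theta$ and $\sigma=\pm1$. Since $\phi(0)=0$ and $\partial_1\phi(0)=1$, both values $\max_u\{\pm c\phi(u)-\|u\|_2^2/2\}$ are positive. So we may take $\eta=c'w^2$ with $c'=c'(m)>0$. Also $\|f^+-f^-\|_\mu^2\lesssim w^{m+4}$. Take $w$ to be a small multiple of $n^{-1/(m+4)}$.

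**(b)** Let $f^\pm=\frac12\pm2w^2\sin(a_1/w)$ with $w\le\frac13$. We may take $\eta=w^2\inf_zh(z)$, where
$$h(z)=\sum_\pm\max_u\big\{\pm2\sin u-(u-z)^2/2\big\}\ge0 .$$
If $h(z)=0$, then $u=z$ attains both maxima. The first- and second-order conditions would give $\cos z=0$ and $|\sin z|\le\frac12$, which is impossible.

Since $h$ is continuous and periodic, $\inf h>0$. Finally, $\|f^+-f^-\|_\mu^2\le16w^4$, so we take $w$ to be a small multiple of $n^{-1/4}$. ∎

### D.2 Proof of Theorem 6.2

Take $s=\frac12$ in Appendix A. Then $b=2mk/(p+1)\le\frac12$. Since $M\ge2^k$, we have $\Lambda\le6M^{5m}B^{2mk/p}$.

Let $\epsilon=\epsilon_n\ge n^{-1/2}$ be as in Fact F.3. Let $\pi_f$ denote any greedy policy for $f$ under the cost given by $\theta$, and define
$$\Omega_\theta=\sup\big\{\mathbb E_{\pi_f}|f-f'|:\ f,f'\in\mathcal F,\ \|f-f'\|_\mu\le\epsilon\big\}.$$
Because $\hat\pi$ is greedy for $\hat f$,
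$$\mathrm{SubOpt}_\theta(\hat\pi)\le\mathbb E_{\pi_{f^*}}|f^*-\hat f|+\mathbb E_{\pi_{\hat f}}|f^*-\hat f| .$$
By Fact F.3, its expectation is at most $2\Omega_\theta+2/n$, uniformly in $f^*$.

It remains to bound $\mathbb E_\theta\Omega_\theta$. The policy now varies with $f$, so we first discretize.

**Discretization.** Fix $t\in[\epsilon,1]$ and put $w=t/(16L)$. Consider the cubes $u+[0,w]^m\subseteq\mathcal A$ with $u\in w\mathbb Z^m$. Let $\tilde f$ be $f$ rounded down to a multiple of $w^2$. Let $\tilde\nabla f(x,u)$ have coordinates $\big(\tilde f(x,u+we_j)-\tilde f(x,u)\big)/w$.

For every $a$ in the cube at $u$, smoothness and the mean value theorem give
$$\|\nabla_af(x,a)-\tilde\nabla f(x,u)\|_\infty\le Lw+w,$$
$$\big|(f-f')(x,a)-(\tilde f-\tilde f')(x,u)\big|\le2Lw+w^2<t/4 .$$

Call $u$ *flagged* at $x$ if $|(\tilde f-\tilde f')(x,u)|>3t/4$. Define
$$A_{f,f'}=\big\{(x,y):\ \|y-u+\tilde\nabla f(x,u)\|_\infty\le3Lw\text{ for some }u\text{ flagged at }x\big\}.$$
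Suppose that $|f-f'|>t$ at $(x,\pi_f(x))$. Then a cube containing $\pi_f(x)$ is flagged, and (5) gives $(x,q_\theta(x))\in A_{f,f'}$. Hence
$$\nu_{\pi_f}(|f-f'|>t)\le\nu_\theta(A_{f,f'}).$$
Note that the sets $A_{f,f'}$ do not depend on $\theta$.

**Measure.** On a flagged cube, $|f-f'|>t/2$ everywhere. Each such cube has volume $w^m$, and it contributes uniform probability at most $(3Lw)^m$ in the variable $y$. So, when $\|f-f'\|_\mu\le\epsilon$, Markov's inequality gives
$$\bar\mu(A_{f,f'})\le v:=\min\{1,\ 4\kappa(3L)^m\epsilon^2/t^2\}.$$
In particular, $v\ge1/n$ and $N\le2Mn$.

**Traces.** The trace of $A_{f,f'}$ on $N$ points is determined by at most $N(7/w)^{m+2}$ fixed threshold comparisons for each of $f$ and $f'$. Since $7/w\le112L\sqrt n$, Fact F.1 gives
$$\Gamma^{1/M}\le\Big(2en\,\frac Md\,\big(112L\sqrt n\big)^{m+2}\Big)^{2d/M}\lesssim1 .$$
The last step uses $M\ge md\log(2Ln)$.

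**Conclusion.** Put $K^2=c\,\Lambda\kappa(3L)^m$ for a large absolute constant $c$. Since $1/(1+b)\ge\frac23$, Proposition A.1 and Jensen's inequality yield
$$\mathbb E_\theta\sup_{\|f-f'\|_\mu\le\epsilon}\nu_{\pi_f}(|f-f'|>t)\le\min\{1,(K\epsilon/t)^{4/3}\}.$$
This also holds trivially for $t<\epsilon$, since $K\ge1$. Integrating over $t$ gives $\mathbb E_\theta\Omega_\theta\le4K\epsilon$. As $K^2\lesssim C_0$, the theorem follows. ∎

## Appendix E. Proofs of Section 7

**Upper bound.** Each $g\in\mathcal G$ is affine on each of a bounded number of convex pieces. So $\{|g|>t\}$ is a union of at most $J$ convex sets, where $J$ depends only on the architecture. Each of them has volume at most $6^m\|g\|_\mu^2/t^2$.

For any $\lambda>\lambda(\pi)$, it follows that $\nu_\pi(|g|>t)\le CJ(\|g\|_\mu/t)^{2/\lambda}$. Integrating as in (4) gives $\rho_\pi\le\max\{1,\lambda(\pi)/2\}$.

**Lower bound.** Small constant functions force $\rho_\pi\ge1$.

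By John's theorem, a convex set $P$ of positive volume lies in a parallelepiped
$$R=\{z:\ \ell_i(z)\le0\text{ for }i\le2(p+m)\}$$
with $\operatorname{vol}(R)\le C_{p+m}\operatorname{vol}(P)$. If $P$ is null, the volume of $R$ can be made arbitrarily small.

The networks $\big(1-j\sum_i(\ell_i)_+\big)_+$ converge pointwise to $\mathbf 1_R$ as $j\to\infty$. They belong to $\mathcal G$, because $0\in\mathcal F$. By dominated convergence, any $\rho$ admissible in Definition 3.1 satisfies $\nu_\pi(P)^{2\rho}\le C'\operatorname{vol}(P)$. Hence $\lambda(\pi)\le2\rho_\pi$.

**The examples.** A piecewise affine policy gives positive mass to a convex null set, so $\lambda(\pi)=\infty$.

Now let $m=1$, and let $\pi$ have positive definite Hessian. The convex tubes of Appendix B, with $k=2$, give $\lambda(\pi)\ge1+2/p$.

The reverse inequality is classical. It suffices to treat a bounded open convex set $P$. Let $E=\{x\in(0,1)^p:(x,\pi(x))\in P\}$, and assume that $E$ is nonempty. Intersect the closure of $P$ with the epigraph of $\pi$. The boundary of this convex body contains the graph of $\pi$ over $E$, so Fact F.4 gives
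$$\int_E(\det\nabla^2\pi)^{1/(p+2)}\,dx\le C_p\operatorname{vol}(P)^{p/(p+2)}.$$
The integrand is bounded away from zero. Thus $\lambda(\pi)=1+2/p$, which gives the stated exponents. ∎

## Appendix F. Support Lemmas

We use the following published facts.

**Fact F.1** (Sauer's lemma). A family of VC dimension at most $d$ has at most $(eN/d)^d$ traces on $N\ge d$ points.

**Fact F.2** (Goldberg & Jerrum, 1995). Suppose that membership in a family with $W$ real parameters is given by a Boolean formula in $j$ polynomial inequalities. If each has degree at most $\ell$ in the parameters and inputs, the VC dimension is at most $2W\log_2(8e\ell j)$.

**Fact F.3.** Let $\mathrm{Pdim}(\mathcal F)\le d$, and put $\epsilon_n^2=c_0d\log n/n$ for a sufficiently large absolute constant $c_0\ge2$.

- With probability at least $1-1/n$, we have $\|\hat f-f^*\|_\mu\le\epsilon_n$ (Györfi et al., 2002, Theorems 9.4 and 11.4).
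- For any $[0,1]$-valued class of pseudo-dimension at most $d$, the expected largest deviation of an empirical mean from its expectation is $O(\sqrt{d/n})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Fact F.4** (Affine isoperimetric inequality; see Hug, 1996). Let $K\subset\mathbb R^{p+1}$ be a convex body with generalized Gauss curvature $G$. Then $\int_{\partial K}G^{1/(p+2)}\le C_p\operatorname{vol}(K)^{p/(p+2)}$.
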